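# A Short Proof of the General Outer Bound for the Interference Channel with a Cognitive Relay

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, we give a short proof of the outer bound of Rini, Tuninetti and Devroye for the general memoryless interference channel with a cognitive relay. Each of its four expressions equals the relative entropy, per channel use, between the channel and a dummy channel on which the decoders can only guess. One application of the data processing inequality then gives the rate constraint. The proof covers discrete and continuous alphabets, with the usual closure of the region when they are infinite. We also give a direct proof of the same authors' explicit bound for the high SNR linear deterministic channel, with one sum-rate constraint tightened. An example shows that their high SNR bound is not always the capacity region.

## I. Introduction

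In the interference channel with a cognitive relay (IFC-CR), two transmitters send independent messages to their own receivers, helped by a third transmitter that knows both messages in advance. The first outer bound valid for every memoryless IFC-CR is due to Rini, Tuninetti and Devroye [1, Th. III.1]. It is the main theorem of [1], and our purpose is to simplify its proof.

**Past work.** The bound rests on Sato's observation [2] that receivers which do not cooperate are unaffected by how their outputs are coupled. The proof in [1] applies Fano's inequality, gives side information to one receiver, cancels block entropies, and reduces what remains to single letters. The same steps are used for the cognitive interference channel in [3, Th. IV.1] and, in the most compact form we know, for cooperative channels in [4]. The bound is restated in [5], where it is also deduced from a stronger bound with three auxiliary variables.

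In [1] the bound is supplemented by multi-letter inequalities for "invertible" channels [1, Th. III.2], following [6], [7]. These lead to an explicit region for the high SNR channel [1, Th. III.3]. Dytso et al. [8] revised the multi-letter inequalities and found the capacity of the symmetric high SNR channel for most parameters.

Our method, comparing the true channel with an auxiliary one, is classical. It goes back at least to Blahut [9] and is the principle of the meta-converse [10]. See [11] for the resulting Fano-type inequalities, and [12] for a divergence approach to cut-set bounds. What we add is the choice of an auxiliary channel that produces the sum-rate expressions of [1] exactly.

**Contributions.** We:
1) prove [1, Th. III.1] without side information, block entropies or single-letterization inequalities;
2) prove [1, Th. III.3] in a tighter form, using a short single-letter bound in place of [1, Th. III.2];
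3) exhibit a channel for which [1, Th. III.3] is not tight, which answers a question raised in [1].

We neither use nor reprove [1, Th. III.2], which fails as printed (Section IV-B).

**Organization.** Section II fixes the model and recalls the inequality we use. Section III states the bounds and outlines their proofs, Section IV gives two examples, and Section V concludes. Complete proofs are in the Appendix.

## II. Channel model, notation and definitions

The channel $P_{Y_1,Y_2|X}$ is memoryless, with input $X=(X_1,X_2,X_c)$. Alphabets are standard Borel spaces, such as finite sets or $\mathbb C$. Logarithms are in base 2, and $[a]^+=\max\{a,0\}$.

A code of length $N$ has independent messages $W_i$, uniform on $\{1,\dots,2^{NR_i}\}$, codewords $X_1^N(W_1)$, $X_2^N(W_2)$ and $X_c^N(W_1,W_2)$, and decoders $\widehat W_i(Y_i^N)$. We write $\epsilon$ for the larger of its two error probabilities. The capacity region is the closure of the set of rate pairs attainable with $N\to\infty$ and $\epsilon\to0$.

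An input law is *admissible* if it factors as
$$P_{Q,X}=P_Q\,P_{X_1|Q}\,P_{X_2|Q}\,P_{X_c|X_1,X_2,Q}.$$
The outputs depend on $Q$ only through $X$. Every code *induces* an admissible law: let $Q$ be uniform on $\{1,\dots,N\}$ and independent of the messages, and let $X$ be the input at time $Q$.

A *coupling* is any channel with input $X$ and two outputs whose conditional marginals are $P_{Y_1|X}$ and $P_{Y_2|X}$. We denote its outputs by $(Y_1,\widetilde Y_2)$ or by $(\widetilde Y_1,Y_2)$. This is the meaning of equal marginals in [1], as made explicit in [5].

For two probability laws $P,P'$ and an event $E$, the data processing inequality for relative entropy gives
$$D(P\|P')\ge P(E)\log\frac{P(E)}{P'(E)}+P(E^c)\log\frac{P(E^c)}{P'(E^c)}.$$
Since $P'(E^c)\le 1$ and a binary entropy is at most one bit,
$$D(P\|P')\ \ge\ P(E)\log\frac1{P'(E)}-1. \tag{1}$$

## III. Outer bounds for the IFC-CR

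We begin with the main theorem. The other two subsections serve only the high SNR channel.

### A. The general outer bound

**Theorem III.1** ([1, Th. III.1]). *For an admissible law, let $\mathcal R(P_{Q,X})$ be the set of non-negative pairs that satisfy, for all couplings,*
$$R_1\le I(Y_1;X_1,X_c|Q,X_2), \tag{2a}$$
$$R_2\le I(Y_2;X_2,X_c|Q,X_1), \tag{2b}$$
$$R_1+R_2\le I(Y_2;X_1,X_2,X_c|Q)+I(Y_1;X_1,X_c|Q,\widetilde Y_2,X_2), \tag{2c}$$
$$R_1+R_2\le I(Y_1;X_1,X_2,X_c|Q)+I(Y_2;X_2,X_c|Q,\widetilde Y_1,X_1). \tag{2d}$$
*The capacity region of a memoryless IFC-CR is contained in the closure of the union of the sets $\mathcal R(P_{Q,X})$. For finite alphabets this union is already closed.*

*Proof:* The idea for (2c) is to run the code on a dummy channel in which $\widetilde Y_2$ ignores all inputs and $Y_1$ depends only on $(\widetilde Y_2,X_2)$. On that channel both decoders succeed with probability exactly $2^{-N(R_1+R_2)}$. The relative entropy between the two experiments is exactly $N$ times the right side of (2c), so (1) gives the bound. Appendix A has the details. ∎

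**Remark 1:** *For the sum rate, the proof in [1] uses Fano's inequality twice, adds $W_2$ and $\widetilde Y_2^N$ as side information, cancels two block entropies, replaces messages by codewords, and single-letterizes two block mutual informations. Here the only inequalities are a union bound and one use of (1). The single-letter expression appears as an identity.*

**Remark 2:** *The closure, left implicit in [1], is necessary for infinite alphabets. The binary-output channel with $\Pr[Y_1=1|X_1=x]=x$, $0<x<1$, has capacity one bit, which no input law attains. Also, the law induced by a code inherits its average cost constraints, so the proof applies to the power-constrained Gaussian channel.*

### B. A further bound for a class of IFC-CRs

We next consider channels in which part of the interference is out of the relay's reach.

**Theorem III.2.** *Let the alphabets be finite, and let $T_i$ be a function of $X_i$, $i\in\{1,2\}$. Suppose that, whatever the inputs, $T_2$ is a fixed function of $(Y_1,X_1)$ and $T_1$ is a fixed function of $(Y_2,X_2)$. Then Th. III.1 holds with the additional constraint*
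$$R_1+R_2\le H(Y_1|Q,T_1)+H(Y_2|Q,T_2). \tag{3}$$

*Proof:* This is the cancellation argument of El Gamal and Costa [6], applied to $T_1$ and $T_2$. See Appendix B. ∎

### C. The bound for the high SNR IFC-CR

The high SNR channel has non-negative integer gains $n_{uk}$, with maximum $m$. Its inputs lie in $\mathbb F_2^m$ and its outputs are
$$Y_u=\boldsymbol S^{m-n_{u1}}X_1\oplus \boldsymbol S^{m-n_{uc}}X_c\oplus \boldsymbol S^{m-n_{u2}}X_2,\qquad u\in\{1,2\}.$$
Here $\boldsymbol S$ is the down-shift matrix, so $\boldsymbol S^{m-n}$ moves the top $n$ bits of a vector to the lowest $n$ positions and puts zeros above them.

**Theorem III.3.** *Every pair in the capacity region of the high SNR channel satisfies*
$$R_1\le\max\{n_{11},n_{1c}\}, \tag{4a}$$
$$R_1+R_2\le[n_{22}-\max\{n_{21},n_{2c}\}]^++\max\{n_{11}+n_{2c},\,n_{1c}+n_{21}\}, \tag{4b}$$
$$R_1+R_2\le\max\{n_{21},n_{22},n_{2c}\}+[n_{11}-n_{21}]^+\quad\text{if } n_{11}-n_{1c}=n_{21}-n_{2c}, \tag{4c}$$
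$$\begin{aligned}R_1+R_2\le{}&\max\{n_{11}-[n_{21}-n_{2c}]^+,\,n_{12},\,n_{1c}\}\\&+\max\{n_{22}-[n_{12}-n_{1c}]^+,\,n_{21},\,n_{2c}\},\end{aligned} \tag{4d}$$
*and the same constraints with the users exchanged. These imply all seven inequalities of [1, Th. III.3].*

*Proof:* We count the unknown bit positions in (2a), (2c) and (3). For $T_i$ we take the interfering bits that arrive above the relay's signal. See Appendix C. ∎

**Remark 3:** *The proofs in [1], [8] condition on the whole interfering signal, and pay for its dependence on the relay's input with a multi-letter term. Keeping only the bits that the relay cannot alter removes that term.*

## IV. Comparison with the earlier bounds

### A. Example I

**Corollary IV.1.** *The high SNR channel with $n_{11}=n_{22}=3$, $n_{12}=n_{21}=2$ and $n_{1c}=n_{2c}=1$ has sum capacity 4. The outer bound of [1, Th. III.3] is not tight for this channel.*

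*Proof:* Constraint (4d) reads $R_1+R_2\le4$. With a silent relay and $X_i=[a_i\ 0\ b_i]^T$, the outputs are $Y_1=[a_1\ a_2\ b_1]^T$ and $Y_2=[a_2\ a_1\ b_2]^T$. Hence $(2,2)$ is achievable.

The region of [1, Th. III.3] is given by $R_i\le3$, $R_1+R_2\le5$, $2R_1+R_2\le9$ and $R_1+2R_2\le9$. It contains $(5/2,5/2)$. ∎

The pair $(5/2,5/2)$ also satisfies the later bound [8, (11)], and this channel lies in the regime left open by [8, Th. 5].

### B. Example II

This example explains why we avoid [1, Th. III.2]. Let $V_{ij}$ be the interference caused by transmitter $j$ at receiver $i$. For a reliable code on a deterministic channel of the class considered there, [1, (3b)] asserts that, up to $o(N)$,
$$N(R_1+R_2)\le H(Y_1^N|V_{21}^N)+H(Y_2^N|V_{12}^N)+I(V_{21}^N;X_c^N)+I(V_{12}^N;X_c^N).$$

Take $X_1$ constant, $X_2$ and $X_c$ binary, $Y_1=X_c\oplus X_2$ and $Y_2=X_2$. The hypotheses [1, (2)] hold with $V_{12}=X_2$ and $V_{21}$ constant. The code $X_2^N=W_2$, $X_c^N=W_1\oplus W_2$ delivers $2N$ bits without error, yet the right side equals $N$.

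In [8, Th. 2] the two mutual informations are conditioned on $W_2$ and $W_1$, respectively, and the example does not affect that version. The explicit region of [1, Th. III.3] remains valid by our Th. III.3.

## V. Conclusions

Each constraint of the general outer bound for the IFC-CR follows from one comparison with a channel on which decoding is guessing. For the high SNR channel, conditioning only on the interference above the relay's signal shortens the converse and can tighten it. We have not determined for which gains the region (4) is the capacity region.

## References

[1] S. Rini, D. Tuninetti, and N. Devroye, "Outer bounds for the interference channel with a cognitive relay," in *Proc. IEEE Inf. Theory Workshop*, 2010, arXiv:1004.4944.

[2] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[3] S. Rini, D. Tuninetti, and N. Devroye, "New inner and outer bounds for the discrete memoryless cognitive interference channel and some capacity results," arXiv:1003.4328.

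[4] D. Tuninetti, "An outer bound for the memoryless two-user interference channel with general cooperation," arXiv:1204.3069.

[5] S. Rini, D. Tuninetti, N. Devroye, and A. Goldsmith, "On the capacity of the interference channel with a cognitive relay," arXiv:1107.4600.

[6] A. El Gamal and M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Trans. Inf. Theory*, vol. 28, no. 2, 1982.

[7] E. Telatar and D. Tse, "Bounds on the capacity region of a class of interference channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 2007.

[8] A. Dytso, S. Rini, N. Devroye, and D. Tuninetti, "On the capacity region of the two-user interference channel with a cognitive relay," arXiv:1409.2370.

[9] R. E. Blahut, "Information bounds of the Fano–Kullback type," *IEEE Trans. Inf. Theory*, vol. 22, no. 4, 1976.

[10] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

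[11] S. Gerchinovitz, P. Ménard, and G. Stoltz, "Fano's inequality for random variables," *Statist. Sci.*, vol. 35, no. 2, 2020.

[12] S. L. Fong and V. Y. F. Tan, "Strong converse theorems for classes of multimessage multicast networks: A Rényi divergence approach," arXiv:1407.2417.

## Appendix

### A. Proof of Theorem III.1

Fix a code and a coupling. Let $p$ denote the conditional laws of $(Q,X,Y_1,\widetilde Y_2)$ under the induced input law. Send the codewords over two memoryless channels, given at time $t$ by
$$\underbrace{p(\widetilde y_2|x)\;p(y_1|\widetilde y_2,x)}_{\text{the coupling}}\qquad\text{and}\qquad\underbrace{p(\widetilde y_2|Q=t)\;p(y_1|Q=t,\widetilde y_2,x_2)}_{\text{the dummy channel}}.$$
Let $P$ and $P'$ be the respective laws of $(W_1,W_2,Y_1^N,\widetilde Y_2^N)$, and let
$$E=\{\widehat W_1(Y_1^N)=W_1,\ \widehat W_2(\widetilde Y_2^N)=W_2\}.$$

i) Under $P$ each decoder sees its original channel, so $P(E)\ge1-2\epsilon$.

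ii) Under $P'$ the message $W_2$ is independent of $\widetilde Y_2^N$, and $W_1$ is independent of $(W_2,\widetilde Y_2^N,Y_1^N)$. Hence $P'(E)=2^{-NR_2}\,2^{-NR_1}$.

iii) The messages have the same law under $P$ and $P'$, so the log-likelihood ratio is a sum of one term per channel use. Taking expectations,
$$\begin{aligned}\frac1N D(P\|P')&=\mathbb E\left[\log\frac{p(\widetilde Y_2|X)}{p(\widetilde Y_2|Q)}+\log\frac{p(Y_1|\widetilde Y_2,X)}{p(Y_1|Q,\widetilde Y_2,X_2)}\right]\\&=I(Y_2;X|Q)+I(Y_1;X_1,X_c|Q,\widetilde Y_2,X_2).\end{aligned}$$
For general alphabets the ratios are Radon–Nikodym derivatives. They exist, and both terms are finite, because a code uses finitely many input letters.

Substituting i)–iii) in (1) gives
$$(1-2\epsilon)(R_1+R_2)-\frac1N\le I(Y_2;X|Q)+I(Y_1;X_1,X_c|Q,\widetilde Y_2,X_2).$$

Now delete $\widetilde Y_2$ and decoder 2 from the argument. The dummy channel becomes $p(y_1|Q=t,x_2)$, we have $P'(E)=2^{-NR_1}$, and
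$$(1-2\epsilon)R_1-\frac1N\le I(Y_1;X_1,X_c|Q,X_2).$$

Exchanging the users gives the other two constraints. The induced law does not depend on the coupling. Thus, for $\epsilon<1/2$, the pair with coordinates $[(1-2\epsilon)R_i-1/N]^+$ lies in $\mathcal R(P_{Q,X})$. Letting $N\to\infty$ and $\epsilon\to0$ proves the bound.

*Closedness for finite alphabets:* The laws of $X$ with $X_1$ and $X_2$ independent form a compact set $\mathcal P$. For each coupling, each right side of (2) is the integral of a continuous function on $\mathcal P$ against the distribution $\mu$ of the random point $P_{X|Q}(\cdot|Q)$. Given a convergent sequence of pairs in the union, pass to a subsequence along which the measures $\mu$ converge weakly. The limit measure, taken as the law of a $\mathcal P$-valued $Q$, gives (2) for the limit pair and all couplings. ∎

### B. Proof of Theorem III.2

The sequence $T_2^N$ is independent of $W_1$ and is a function of $(W_1,Y_1^N)$. Therefore
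$$\begin{aligned}NR_1+H(T_2^N)&=H(W_1,T_2^N)\le H(W_1,Y_1^N)\\&\le H(T_1^N)+H(Y_1^N|T_1^N)+H(W_1|Y_1^N)\\&\le H(T_1^N)+N\,H(Y_1|Q,T_1)+1+\epsilon NR_1,\end{aligned}$$
where the last line uses subadditivity of entropy and Fano's inequality. Add the same inequality with the users exchanged. The terms $H(T_i^N)$ cancel, leaving
$$(1-\epsilon)(R_1+R_2)-\frac2N\le H(Y_1|Q,T_1)+H(Y_2|Q,T_2)$$
for the induced law. The limit is taken as in Appendix A, with $2/N$ in place of $1/N$. ∎

### C. Proof of Theorem III.3

We use two facts, valid for any joint law of the inputs. A binary vector that is known outside its lowest $\ell$ positions has conditional entropy at most $\ell$. If the top $k$ bits of a vector $U$ are known, then $\boldsymbol S^{m-n}U$ is known outside its lowest $[n-k]^+$ positions.

*Bound (4a):* By (2a), $R_1\le H(Y_1|X_2)\le\max\{n_{11},n_{1c}\}$.

*Bounds (4b) and (4c):* By (2c) with $\widetilde Y_2=Y_2$,
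$$R_1+R_2\le\max\{n_{21},n_{22},n_{2c}\}+H(Y_1|Y_2,X_2).$$
We bound the last term for an arbitrary joint input law. Exchanging $(X_1,n_{11},n_{21})$ with $(X_c,n_{1c},n_{2c})$ leaves the outputs and the statements (4b), (4c) unchanged. We may therefore assume $d=n_{21}-n_{2c}\ge0$. With $U=X_1\oplus\boldsymbol S^dX_c$,
$$\begin{aligned}Y_2&=\boldsymbol S^{m-n_{21}}U\oplus\boldsymbol S^{m-n_{22}}X_2,\\Y_1&=\boldsymbol S^{m-n_{11}}U\oplus\big(\boldsymbol S^{m-n_{11}+d}\oplus\boldsymbol S^{m-n_{1c}}\big)X_c\oplus\boldsymbol S^{m-n_{12}}X_2.\end{aligned}$$

The pair $(Y_2,X_2)$ reveals the top $n_{21}$ bits of $U$, so the first term of $Y_1$ is known outside its lowest $[n_{11}-n_{21}]^+$ positions. The second term is confined to the lowest $\max\{n_{11}-d,n_{1c}\}$ positions. The latter number is at least the former, since $d\le n_{21}$. Hence
$$R_1+R_2\le\max\{n_{21},n_{22}\}+\max\{n_{11}-d,\,n_{1c}\},$$
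which is (4b). Under the condition in (4c) we have $n_{11}-d=n_{1c}$. The second term of $Y_1$ then vanishes, which gives (4c).

*Bound (4d):* Let $T_1$ be the top $[n_{21}-n_{2c}]^+$ bits of $X_1$. Once the contribution of $X_2$ is removed from $Y_2$, these bits appear above the relay's $n_{2c}$ positions. So $T_1$ is a function of $(Y_2,X_2)$. Define $T_2$ symmetrically. Then Th. III.2 applies, and (4d) follows from
$$H(Y_1|T_1)\le\max\{n_{11}-[n_{21}-n_{2c}]^+,\,n_{12},\,n_{1c}\}$$
and its counterpart for user 2.

*The inequalities of [1, Th. III.3]:* Those numbered (5a) and (5b) there are (4a) and its counterpart. Inequality [1, (5c)] is (4c) when $n_{11}-n_{1c}=n_{21}-n_{2c}$, and is (4b) with the users exchanged otherwise. Inequality [1, (5d)] is symmetric to it.

Since $[a-b]^+=a-\min\{a,b\}$, constraint (4d) implies
$$\begin{aligned}R_1+R_2\le B:={}&\max\{n_{11}-n_{21},n_{12},n_{1c}\}+\min\{n_{21},n_{2c}\}\\&+\max\{n_{22}-n_{12},n_{21},n_{2c}\}+\min\{n_{12},n_{1c}\},\end{aligned}$$
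which is [1, (5e)]. Adding (4a) gives $2R_1+R_2\le\max\{n_{11},n_{12},n_{1c}\}+B$, which is [1, (5f)]. Exchanging the users gives [1, (5g)]. ∎
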